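# A Short Proof of the Superlinear Convergence of PANOC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the superlinear convergence theorem for PANOC, the algorithm of Stella, Themelis, Sopasakis and Patrinos for nonlinear model predictive control. The usual argument relies on the second-order theory of the forward-backward envelope (FBE) to show that the Jacobian of the fixed-point residual is nonsingular at a strong local minimum. We replace this theory with a telescoping sum. One two-sided inequality, immediate from the descent lemma, gives both the nonsingularity and the acceptance of the unit stepsize. The proof is self-contained and needs fewer hypotheses: the residual only has to be differentiable at the limit point, and no differentiability of the FBE is required.

## I. Introduction

PANOC [1] is a linesearch method for minimizing the sum of a smooth and a nonsmooth function, both possibly nonconvex. It was designed for nonlinear model predictive control, where such a problem must be solved at each sampling instant. Every iteration averages a forward-backward step and a Newton-type step, with a weight chosen to decrease the forward-backward envelope (FBE) [2], [3].

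The main theorem of [1] says that this safeguard eventually becomes inactive. Suppose that the iterates converge to a strong local minimum at which the fixed-point residual and the gradient of the FBE are strictly differentiable, and that the directions satisfy the Dennis–Moré condition [4]. Then the full Newton-type step is taken from some iteration on, and the convergence is superlinear.

### A. Framework and motivation

The proof in [1] has three stages.

1. The Hessian of the FBE at the limit is positive definite, and the Jacobian of the residual is nonsingular. This is imported from the second-order analysis in [3, Thms. 4.10 and 4.11].
2. The full step reduces the error superlinearly. This is shown by estimating the residual at the trial point, using strict differentiability.
3. The full step passes the linesearch. This is shown by forming the ratio of the FBE optimality gaps after and before the step, and expanding both gaps to second order.

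Later work on related methods has simplified the third stage by using growth estimates in place of the expansions, see [5, Thm. 5.6], [6, Thm. 5.3] and [7, Thm. 10], as well as [8, Thm. 5.12] for nonisolated minima. Those results take the conclusion of the second stage as a hypothesis.

The simplest treatment we know that starts from the Dennis–Moré condition at a strong local minimum is that of Bodard, Pas, Themelis and Patrinos [7, Thms. 10, 11, 13 and Cor. 12], for a variant of PANOC with a convex nonsmooth term. It retains strict differentiability and the ratio of gaps, and it still obtains nonsingularity from [3]. The recent analysis in [9] also relies on [3] for this step.

### B. Contributions and related works

We prove the theorem of [1] in the fully nonconvex setting, including the part that is usually imported. There are two simplifications.

1. *Nonsingularity follows from a telescoping sum.* Along a null direction of the Jacobian, $m$ steps of length $t$ raise the cost by $O(mt^2)$, whereas strong minimality demands an increase of order $m^2t^2$.
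2. *The error of the full step is measured against the current residual.* This is the quantity that appears in the linesearch, so acceptance takes one chain of inequalities. No ratio of gaps and no growth property of the FBE are needed.

The argument uses no derivative of the FBE, no formula for the Jacobian, and no subdifferentials or epi-derivatives.

Several ingredients are known. The lower bound in Proposition III.1 is from [3, Prop. 4.3], and the upper bound appears for convex $g$ in [10]. Bounding the merit function at the trial point by the squared distance to the solution is an idea of the later works above, see in particular [7, Thm. 10]. The comparison of the forward-backward point with the minimizer is already in [1], and estimate (9) below is the classical Dennis–Moré argument [4]. The subdivision into $m$ steps is the familiar way of showing that a function with $|f(x)-f(y)|\le|x-y|^2$ is constant [11, Ch. 5, Ex. 1]. We have not seen it used to prove nonsingularity.

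Nonsingularity is related to the passage from quadratic growth to strong metric subregularity of the subdifferential. That implication fails in general [12, Ex. 3.4], and has been established under semialgebraicity [13] and under second-order regularity assumptions [14]. We use none of these results.

Section II fixes the setting, Section III contains the proofs, and Section IV discusses the hypotheses through two examples.

## II. Problem Formulation

Consider the problem

$$
\operatorname*{minimize}_{u\in\mathbb R^n}\ \varphi(u):=\ell(u)+g(u). \tag{1}
$$

We work under the standing assumptions of the analysis in [1]:

- $\ell:\mathbb R^n\to\mathbb R$ has an $L_\ell$-Lipschitz gradient;
- $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc);
- $\inf\varphi>-\infty$.

In optimal control, $u$ is the input sequence and $\ell$ is the cost after elimination of the states. This structure plays no role in the convergence theory.

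Fix $\gamma\in(0,1/L_\ell)$, put $\bar\sigma:=\gamma(1-\gamma L_\ell)/2$, and define the model

$$
M(w;u):=\ell(u)+\langle\nabla\ell(u),w-u\rangle+\tfrac1{2\gamma}\|w-u\|^2+g(w).
$$

The *forward-backward mapping* and the *fixed-point residual*, both possibly set-valued, are

$$
T_\gamma(u):=\operatorname*{argmin}_w M(w;u)=\operatorname{prox}_{\gamma g}\bigl(u-\gamma\nabla\ell(u)\bigr),
\qquad
R_\gamma(u):=\tfrac1\gamma\bigl(u-T_\gamma(u)\bigr).
$$

A point $u$ is *critical* if $u\in T_\gamma(u)$. A point $u^\star\in\operatorname{dom}\varphi$ is a *strong local minimum* if, for some $\mu>0$,

$$
\varphi(w)\ge\varphi(u^\star)+\mu\|w-u^\star\|^2\quad\text{for all $w$ near }u^\star. \tag{2}
$$

For sequences, $a_k=o(b_k)$ means that $\|a_k\|\le\varepsilon_kb_k$ for all large $k$, with $\varepsilon_k\to0$. No division is involved, so vanishing residuals or directions need no separate treatment.

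## III. Analysis of the Forward-Backward Newton-Type Algorithm

### A. Newton-type directions

We call $R_\gamma$ *differentiable* at $u^\star$, with Jacobian $J$, if $R_\gamma(u^\star)$ is a singleton $\{r^\star\}$ and

$$
\sup_{r\in R_\gamma(u)}\|r-r^\star-J(u-u^\star)\|=o(\|u-u^\star\|)\quad\text{as }u\to u^\star. \tag{3}
$$

For a single-valued mapping this is ordinary differentiability at one point. It is implied by the strict differentiability assumed in [1].

Given residuals $r^k\in R_\gamma(u^k)$, the directions $d^k=-H_kr^k$ satisfy the *Dennis–Moré condition* if

$$
r^k+Jd^k=o(\|d^k\|). \tag{4}
$$

In [1] this condition is displayed with a minus sign. That is a misprint: the proof there uses (4), and the theorem is false with the other sign (see Section IV-B).

### B. Forward-backward envelope

The FBE is the value function

$$
\varphi_\gamma(u):=\inf_w M(w;u).
$$

Completing the square gives the expression $\ell(u)-\frac\gamma2\|\nabla\ell(u)\|^2+g^\gamma(u-\gamma\nabla\ell(u))$ used in [1], where $g^\gamma$ is the Moreau envelope of $g$. The next proposition is all we need to know about the FBE.

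**Proposition III.1** (Two-sided bound). *For every $u\in\mathbb R^n$, the set $T_\gamma(u)$ is nonempty and $\varphi_\gamma(u)$ is finite. For all $\bar u\in T_\gamma(u)$ and $w\in\mathbb R^n$, with $r=(u-\bar u)/\gamma$,*

$$
\varphi(\bar u)+\bar\sigma\|r\|^2\ \le\ \varphi_\gamma(u)\ \le\ \varphi(w)+\tfrac1\gamma\|u-w\|^2. \tag{5}
$$

*Proof.* Integrating $\nabla\ell$ along the segment from $u$ to $w$ gives the descent lemma, $|\ell(w)-\ell(u)-\langle\nabla\ell(u),w-u\rangle|\le\frac{L_\ell}2\|w-u\|^2$. Since $\gamma L_\ell<1$, it follows that

$$
\varphi(w)+\tfrac{1-\gamma L_\ell}{2\gamma}\|w-u\|^2\ \le\ M(w;u)\ \le\ \varphi(w)+\tfrac1\gamma\|w-u\|^2 .
$$

By the left inequality, the proper lsc function $M(\cdot\,;u)$ is coercive, so it attains a finite minimum. To obtain (5), use $\varphi_\gamma(u)=M(\bar u;u)$ on the left and $\varphi_\gamma(u)\le M(w;u)$ on the right. ∎

The following result replaces the second-order theory of the FBE.

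**Theorem III.2** (Nonsingularity). *Let $u^\star$ be a critical point and a strong local minimum of $\varphi$. If $R_\gamma$ is differentiable at $u^\star$, then its Jacobian $J$ is nonsingular.*

*Proof.* Suppose that $Jv=0$ with $\|v\|=1$. Fix an integer $m>1/(\gamma\mu)$, with $\mu$ as in (2). For $t>0$, let $w_0=u^\star$ and pick $w_j\in T_\gamma(u^\star+jtv)$ for $j=1,\dots,m$. Since $r^\star=0$ and $Jv=0$, (3) gives

$$
w_j=u^\star+jtv+o(t)\quad\text{as }t\searrow0,\qquad j=0,\dots,m.
$$

Applying (5) with $u=u^\star+jtv$, $\bar u=w_j$ and $w=w_{j-1}$, we get

$$
\varphi(w_j)\le\varphi(w_{j-1})+\tfrac1\gamma t^2+o(t^2),\qquad j=1,\dots,m.
$$

Summing these $m$ inequalities and using (2) at $w_m$,

$$
\mu m^2t^2+o(t^2)\ \le\ \varphi(w_m)-\varphi(u^\star)\ \le\ \tfrac m\gamma t^2+o(t^2).
$$

Dividing by $t^2$ and letting $t\searrow0$ yields $m\le1/(\gamma\mu)$, a contradiction. ∎

### C. Global and superlinear convergence

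We recall the algorithm of [1].

> **Algorithm PANOC.** Choose $\gamma\in(0,1/L_\ell)$, $\sigma\in(0,\bar\sigma)$ and $u^0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. Pick $\bar u^k\in T_\gamma(u^k)$ and set $r^k=(u^k-\bar u^k)/\gamma$.
> 2. Pick a matrix $H_k\in\mathbb R^{n\times n}$ and set $d^k=-H_kr^k$.
> 3. Set $u^{k+1}=(1-\tau_k)\bar u^k+\tau_k(u^k+d^k)$, where $\tau_k$ is the first of $1,\frac12,\frac14,\dots$ for which
>
> $$\varphi_\gamma(u^{k+1})\le\varphi_\gamma(u^k)-\sigma\|r^k\|^2. \tag{6}$$

The global result of [1] also has a direct proof. Of its conclusions, the main theorem uses only that the iterates exist and that $r^k\to0$.

**Theorem III.3** (Global subsequential convergence). *Every linesearch in PANOC terminates, and $\sum_k\|r^k\|^2<\infty$. The sequences $(u^k)$ and $(\bar u^k)$ have the same cluster points, and these are critical.*

*Proof.* If $r^k=0$, then $d^k=0$ and $\tau_k=1$ satisfies (6). Otherwise, write the trial point as $\bar u^k+\tau p$ with $p=d^k+\gamma r^k$. The upper bound in (5) at the trial point and the lower bound at $u^k$ give

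$$
\varphi_\gamma(\bar u^k+\tau p)\le\varphi(\bar u^k)+\tfrac{\tau^2}\gamma\|p\|^2\le\varphi_\gamma(u^k)-\bar\sigma\|r^k\|^2+\tfrac{\tau^2}\gamma\|p\|^2 .
$$

Since $\sigma<\bar\sigma$, (6) holds for small $\tau$. By (5) we also have $\varphi_\gamma\ge\inf\varphi$, so summing (6) gives

$$
\sigma\sum_{k}\|r^k\|^2\le\varphi_\gamma(u^0)-\inf\varphi<\infty. \tag{7}
$$

Hence $u^k-\bar u^k\to0$, and the two sequences share their cluster points. If both tend to $u'$ along a subsequence, then lower semicontinuity of $g$ gives, along that subsequence and for every $w$,

$$
M(u';u')\le\liminf M(\bar u^k;u^k)\le\lim M(w;u^k)=M(w;u').
$$

Thus $u'\in T_\gamma(u')$. ∎

We now prove the main theorem.

**Theorem III.4** (Superlinear convergence). *Let the iterates $u^k$ of PANOC converge to a strong local minimum $u^\star$ of $\varphi$ at which $R_\gamma$ is differentiable, and let the Dennis–Moré condition (4) hold. Then $\tau_k=1$ for all large $k$, and $u^{k+1}-u^\star=o(\|u^k-u^\star\|)$.*

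*Proof.* By (7), $r^k\to0$. Hence $\bar u^k\to u^\star$, and (3) forces $r^\star=0$. Thus $u^\star$ is critical, and $J$ is nonsingular by Theorem III.2. With $e^k:=u^k-u^\star$, conditions (3) and (4) read

$$
Je^k=r^k+o(\|e^k\|),\qquad Jd^k=-r^k+o(\|d^k\|). \tag{8}
$$

Because $J$ is nonsingular, (8) implies that $\|e^k\|$ and $\|d^k\|$ are at most $2\|J^{-1}\|\|r^k\|$ for large $k$. Adding the two relations and applying $J^{-1}$ therefore gives

$$
u^k+d^k-u^\star=o(\|r^k\|). \tag{9}
$$

For large $k$ it follows that

$$
\begin{aligned}
\varphi_\gamma(u^k+d^k)
&\le\varphi(u^\star)+o(\|r^k\|^2)
&&\text{by (9) and (5) with }w=u^\star,\\
&\le\varphi(\bar u^k)+o(\|r^k\|^2)
&&\text{by local minimality of }u^\star,\\
&\le\varphi_\gamma(u^k)-\bar\sigma\|r^k\|^2+o(\|r^k\|^2)
&&\text{by (5) at }u^k.
\end{aligned}
$$

Since $\sigma<\bar\sigma$, the stepsize $\tau_k=1$ satisfies (6) for all large $k$. Then $u^{k+1}=u^k+d^k$, and (9) becomes $e^{k+1}=o(\|r^k\|)$. Finally, $\|r^k\|=O(\|e^k\|)$ by (8), so $e^{k+1}=o(\|e^k\|)$. ∎

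Theorem III.4 contains the superlinear convergence theorem of [1], which reaches the same conclusions assuming that both $R_\gamma$ and $\nabla\varphi_\gamma$ are strictly differentiable at $u^\star$.

## IV. Examples

In both examples $n=1$, $\ell(u)=u^2/2$ and $\gamma=1/2$, and $u^\star=0$ is a strong local minimum.

### A. The hypotheses are strictly weaker

We use a symmetric version of [3, Ex. 4.9], which was given there as a failure of prox-regularity. Let $g$ be the indicator function of

$$
S=\{0\}\cup\{\pm1/i:\ i=1,2,\dots\}.
$$

Then $T_\gamma(u)$ is the projection of $u/2$ onto $S$, and $\varphi_\gamma(u)=u^2/4+\operatorname{dist}^2(u/2,S)$. At the points $u=\frac1i+\frac1{i+1}$, which accumulate at $0$, the residual jumps and the FBE has a kink. Both strict differentiability assumptions of [1] therefore fail.

On the other hand, if $\frac1{i+1}\le|x|\le\frac1i$, then $\operatorname{dist}(x,S)\le\frac1{2i(i+1)}\le x^2$. Hence $|r-u|\le u^2/2$ for all $|u|\le2$ and $r\in R_\gamma(u)$, so (3) holds with $J=1$. The choice $H_k=1$ satisfies (4).

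Since $T_\gamma(\pm1/i)=\{\pm1/(2i)\}$, the origin is the only critical point. As $\bar u^k\in S$ is bounded, Theorem III.3 gives $u^k\to0$. Theorem III.4 thus applies from every starting point.

### B. The sign in the Dennis–Moré condition

Let $g=0$, so that $R_\gamma(u)=u$, $J=1$ and $\varphi_\gamma(u)=u^2/4$. Take $H_k=-1$ and $u^0\ne0$. Then $d^k=u^k$ and $r^k-Jd^k=0$ for all $k$.

The iterates satisfy $u^{k+1}=\frac{1+3\tau_k}2u^k$, so they never vanish, and they tend to $0$ by (7). However, the unit step quadruples $\varphi_\gamma$ and is always rejected. The condition must therefore be read as in (4).

## V. Conclusions

The global and superlinear convergence of PANOC follow by elementary arguments from the two-sided bound (5). Summing it along a null direction shows that the Jacobian of the residual is nonsingular. Applying it at the current and trial points shows that the unit stepsize is accepted.

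As in [1], the Dennis–Moré condition is a hypothesis. We have not addressed *(i)* which quasi-Newton updates satisfy it when the residual is merely differentiable at the limit, or *(ii)* whether the telescoping argument also simplifies the analysis of methods based on other envelopes.
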